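# Multiple-Access Channel with Independent Sources: The Reliability Function near Capacity for Positive Full-Rank Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reliability function for $K$ independent discrete memoryless sources sent over a discrete memoryless multiple-access channel whose transition matrix is positive and has linearly independent rows. We prove a converse, valid for all codes, that matches message-dependent random coding when the source entropies are close to a boundary point of the capacity region with positive coordinates. The two exponents are equal if each user can relax, on its own, the binding rate constraints of the others. Their ratio tends to one if all normals at the boundary point are positive. Near a smooth vertex of the region, we show that the multi-user form of Csiszár's formula is asymptotically attained if and only if a linear condition holds for every user. In that case, random coding with $L$ classes per user loses a fraction of order $1/L^2$ of the reliability function, and the gain over one class can be arbitrarily close to a factor $K$. Finally, we give a family of binary-input channels for which the formula is asymptotically attained with two users, but not with three or more.

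## I. Introduction

For a single user, Csiszár [1] determined the source-channel reliability function whenever the dominant rate exceeds the critical rate. His codes adapt the input distribution to the type of the source message. Tauste Campo *et al.* [2] showed that two classes of messages are enough.

For the two-user multiple-access channel (MAC), Farkas and Kói [3] derived a message-dependent exponent from the random-coding bound of Liu and Hughes [4]. They also showed that the direct analogue of Csiszár's formula is achievable if the encoders may exchange their source types. Rezazadeh *et al.* [5] analyzed two classes per user in the dual domain. They found a numerical gain of about $7\%$ over one class, well above the gain reported for a single user. More classes and users were considered in [6]. These are achievability results, and the known upper bounds for the MAC [7], [8] do not match them in general. Three questions remain: whether message-dependent random coding is optimal, how many classes it needs, and how much it can gain.

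This work addresses these questions near capacity, for any number of users and for positive channels with linearly independent rows. Theorem 1 gives conditions on a boundary point under which message-dependent random coding attains the reliability function, exactly or asymptotically. Theorem 2 evaluates the result near a smooth vertex. It decides when the encoders lose by not knowing each other's types. When they do not, it determines the order of the loss due to finitely many classes. The converse cannot be obtained by treating each tuple of source types as a separate channel-coding problem, since that only gives the exponent of encoders that exchange types.

The closest converse that we know is the second-order result of Yavas and Tan [9] for two-user channel coding at fixed error probability. They also pass to product subcodes, and use rank conditions to infer input correlations from output correlations. Here the error probability is exponentially small, and one must count exponentially rare tuples of codewords. Our tools include a form of wringing [10], a sequential coupling in the manner of Marton [11], and forward and reverse hypercontractivity [12], [13]. The versions that we need are proved below.

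## II. System Model

### A. Definitions and Notation

There are $K\ge2$ users. We write $[j]=\{1,\dots,j\}$, and $\tau$ denotes a nonempty subset of $[K]$. We let $x_\tau=(x_\nu)_{\nu\in\tau}$ and, for rates, $R_\tau=\sum_{\nu\in\tau}R_\nu$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm for vectors and matrices.

User $\nu$ observes a memoryless source $P_\nu$ with full support on a finite alphabet $\mathcal U_\nu$. The sources are independent, with entropies $H=(H_1,\dots,H_K)$ and source exponents
$$e_\nu(R)=\min_{P:\,H(P)\ge R}D(P\|P_\nu).$$
Encoder $\nu$ maps $\mathcal U_\nu^n$ to $\mathcal X_\nu^n$, where $|\mathcal X_\nu|\ge2$. The decoder observes the output of a discrete memoryless MAC $W(y|x)$, $x=(x_1,\dots,x_K)$, and must recover all $K$ source sequences. If $P_{{\rm e},n}$ is the least error probability of such a code, the reliability function is
$$E=\limsup_{n\to\infty}-\tfrac1n\log P_{{\rm e},n}.$$

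**Throughout the paper, $W(y|x)>0$ for all $x,y$, and the rows $W(\cdot|x)$ are linearly independent.** Almost every channel with $|\mathcal Y|\ge\prod_\nu|\mathcal X_\nu|$ has these properties.

For a product input distribution $Q=Q_1\cdots Q_K$, let $I_\tau(Q)=I(X_\tau;Y|X_{\tau^c})$. Time sharing is described by a probability measure $\omega$ on product distributions. A function of $Q$ evaluated at $\omega$ means its average under $\omega$. We say that $\omega$ *supports* $R$ if $R_\tau\le I_\tau(\omega)$ for all $\tau$. The capacity region $\mathcal C$ is the set of nonnegative rate vectors supported by some $\omega$.

### B. Message-Dependent Random Coding

For a joint distribution $V$ of $(X,Y)$ with $V_{X_\nu}=Q_\nu$ for all $\nu$, let $J_\tau(V)=D(V\|Q_\tau\times V_{X_{\tau^c}Y})$. Minimizing over such $V$, define
$$F_\tau(\rho,Q)=\min_V\ D(V\|QW)+\rho J_\tau(V).\tag{1}$$
The constant-composition exponent of [4], written for $K$ users, is
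$$E_{\rm r}(R,\omega)=\min_\tau\max_{\rho\in[0,1]}F_\tau(\rho,\omega)-\rho R_\tau .\tag{2}$$

A *scheme* consists of three items:

- a time-sharing variable $T$ with finitely many values;
- for each user, a partition of $[H_\nu,\log|\mathcal U_\nu|]$ into finitely many intervals, called classes;
- input distributions $Q_\nu(\cdot|T,R_\nu)$ that depend on $R_\nu$ only through its class.

A source message is assigned to the class of its empirical entropy, or to the first class if this entropy is below $H_\nu$. Let $\omega_R$ be the law of the random product distribution $\prod_\nu Q_\nu(\cdot|T,R_\nu)$. The exponent of the scheme is
$$\inf_R\ \sum_\nu e_\nu(R_\nu)+E_{\rm r}(R,\omega_R),\tag{3}$$
where $R_\nu\in[H_\nu,\log|\mathcal U_\nu|]$. Let $E_L$ be the supremum of (3) over schemes with at most $L$ classes per user, and let $E_{\rm md}=\sup_LE_L$.

**Proposition 1.** *We have $\liminf_n-\frac1n\log P_{{\rm e},n}\ge E_{\rm md}$.*

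*Proof:* For two users this is due to Farkas and Kói [3, Th. 2]. Appendix A gives the argument for $K$ users. ∎

### C. Coordinated Encoders

Allowing the whole of $\omega$ to depend on $R$ gives the multi-user form of Csiszár's formula,
$$E_{\rm Cs}=\inf_R\ \sum_\nu e_\nu(R_\nu)+\sup_\omega E_{\rm r}(R,\omega)\ \ge\ E_{\rm md}.$$
For two users, this is the exponent achieved in [3, Th. 4] by exchanging source types. For a single user there is nothing to exchange, and $E_{\rm md}=E_{\rm Cs}$.

## III. Main Results

Let $R^\star$ be a boundary point of $\mathcal C$. We say that user $\nu$ *can yield* at $R^\star$ if there is a continuous map $\psi_\nu$ of the distributions on $\mathcal X_\nu$ into themselves such that
$$I_\tau(\psi_\nu\omega)>I_\tau(\omega)\tag{4}$$
whenever $\omega$ supports $R^\star$, $\nu\notin\tau$ and $I_\tau(\omega)=R^\star_\tau$. Here $\psi_\nu\omega$ is obtained from $\omega$ by replacing $Q_\nu$ with $\psi_\nu(Q_\nu)$. A typical choice of $\psi_\nu$ is a fixed letter that interferes less with the other users.

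**Theorem 1.** *Let $W$ be positive with linearly independent rows. Fix the source alphabets and a boundary point $R^\star$ of $\mathcal C$ with positive coordinates.*

*(a) If every user can yield at $R^\star$, there is a neighborhood of $R^\star$ such that all sources with $H$ in this neighborhood satisfy*
$$\lim_{n\to\infty}-\tfrac1n\log P_{{\rm e},n}=E_{\rm md}.$$

*(b) If every outer normal of $\mathcal C$ at $R^\star$ has positive entries, then $E/E_{\rm md}\to1$ as $H\to R^\star$ from the interior of $\mathcal C$, uniformly over the sources.*

*Proof:* See Appendix C. ∎

The theorem requires neither uniqueness of the optimal inputs nor smoothness of the boundary. We do not claim exact equality when a user cannot yield.

### A. A Converse for Separately Chosen Codebooks

Theorem 1 rests on the next result. It replaces each codebook by single-letter data that do not depend on the codebooks of the other users.

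**Proposition 2.** *Fix $r>0$. There is $c>0$, depending on $W$ and $r$, for which the following holds when $\epsilon>0$, then $\rho_0>0$, then $h>0$ are small enough, and $n$ is large.*

*To every codebook of user $\nu$ one can assign distributions $Q_{\nu,1},\dots,Q_{\nu,n}$ and a number $\Delta_\nu\in[0,\log|\mathcal X_\nu|]$ that depend on that codebook alone. Suppose that $K$ codebooks of sizes at least $e^{nR_\nu}$, with $R_\nu\ge r$, can be decoded with average error probability at most $e^{-nE_{\rm ch}}$, where $E_{\rm ch}>h$. Let $\omega$ be the empirical distribution of the products $Q_i=\prod_\nu Q_{\nu,i}$, $i\in[n]$, and set*
$$\Delta=\sum_\nu\Delta_\nu,\qquad R'_\tau=R_\tau+\tfrac12\max_{\nu\in\tau}\Delta_\nu-\epsilon\Delta-h .\tag{5}$$
*Then, for every $\tau$, we have $I_\tau(\omega)\ge R_\tau'$ and*
$$\Phi_\tau:=\max_{\rho\in[0,\rho_0]}F_\tau(\rho,\omega)-\rho R'_\tau\ \ge\ \min\{E_{\rm ch}-h,\ c\rho_0^2\}.\tag{6}$$
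*Every maximizing $\rho$ satisfies $c\rho^2\le\Phi_\tau$.*

*Proof:* See Appendix B. ∎

The number $\Delta_\nu$ measures the memory in the codebook. By (5), memory costs its owner a rate of order $\Delta_\nu$, and helps the others by at most $\epsilon\Delta_\nu$. A user who can yield gives the same help more cheaply with a memoryless code.

### B. Csiszár's Formula and the Number of Classes

Fix weights $\mu_1>\dots>\mu_K>0$, and put $\lambda_j=\mu_j-\mu_{j+1}$ with $\mu_{K+1}=0$. Let $\mathbf I(Q)=(I_{[j]}(Q))_{j\in[K]}$. We call $R^\star$ a *smooth vertex* with weights $\mu$ if the following conditions hold.

1. The function $\lambda\cdot\mathbf I(Q)$ has a unique maximizer $Q^\star$ among product distributions. This maximizer has full support and a negative definite Hessian, and $R^\star_{[j]}=I_{[j]}(Q^\star)$ for all $j$.
2. For every $\tau$ not of the form $[j]$, we have $R_\tau^\star<I_\tau(Q^\star)$.
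3. Let $\mathcal G_\nu\subseteq\lambda^\perp$ be the image of the derivative of $\mathbf I$ with respect to $Q_\nu$ at $Q^\star$. Then $\mathcal G_1+\dots+\mathcal G_K=\lambda^\perp$.

Thus $\mathcal G_\nu$ contains the directions along the boundary in which user $\nu$ can move the vertex by itself.

Let $\imath_\tau$ be the information density whose mean is $I_\tau(Q)$. The constant-composition dispersion [14] is
$$\sigma_\tau^2(Q)=\operatorname{Var}\imath_\tau-\sum_\nu\operatorname{Var}\mathbb E[\imath_\tau|X_\nu].$$
Write $\sigma_j=\sigma_{[j]}(Q^\star)$ and $\sigma=\sum_j\lambda_j\sigma_j$.

Consider a family of sources for which $\delta=\mu\cdot(R^\star-H)$ decreases to zero and $|H-R^\star|=O(\delta)$. Assume that they converge to full-support sources with varentropies $v_\nu>0$. Define
$$\mathsf V=\sigma^2+\sum_\nu\mu_\nu^2v_\nu,\qquad \mathsf V_1=\Big(\sum_j\lambda_j\sqrt{\sigma_j^2+v_1+\dots+v_j}\Big)^2,$$
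and the vectors $\mathbf w_\nu\in\lambda^\perp$ with entries
$$w_{\nu,j}=\mathbb 1\{\nu\le j\}-\mu_\nu\sigma_j/\sigma .$$

**Theorem 2.** *For such a family of sources at a smooth vertex, the following holds as $\delta\to0$.*

*(a) $E_{\rm Cs}\sim\delta^2/(2\mathsf V)$ and $E_1\sim\delta^2/(2\mathsf V_1)$. Moreover, $1<\mathsf V_1/\mathsf V\le K$.*

*(b) Suppose that*
$$\mathbf w_\nu\in\mathcal G_\nu\quad\text{for every }\nu.\tag{7}$$
*Then $E\sim\delta^2/(2\mathsf V)$, and there are constants $c,C>0$ such that, for every $L$,*
$$\frac c{L^2}\le\liminf\Big(1-\frac{E_L}E\Big)\le\limsup\Big(1-\frac{E_L}E\Big)\le\frac C{L^2}.$$

*(c) If (7) fails, then $\limsup E/E_{\rm Cs}<1$.*

*Proof:* See Appendix D. ∎

For two users $\lambda^\perp$ is a line, so (7) only asks that both derivatives be nonzero. In general $\lambda^\perp$ has dimension $K-1$, whereas $\dim\mathcal G_\nu\le|\mathcal X_\nu|-1$. Small input alphabets can therefore prevent the users from adapting as coordinated encoders would.

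### C. Example

Fix $p\in(0,\frac12)$ and $k\in\{1,K\}$. User $\nu$ sends $k$ bits. Given all the inputs, each of these bits is flipped independently with probability
$$p+\zeta\sum_{\nu'\ne\nu}\varphi_{\nu'\nu}(x_{\nu'}).$$
Here $\varphi_{\nu'\nu}(x_{\nu'})$ is the only bit of $x_{\nu'}$ if $k=1$, and its $\nu$-th bit if $k=K$. The receiver sees all the noisy bits. The parameter $\zeta$ measures crosstalk.

**Proposition 3.** *For given weights $\mu$ and all small $\zeta>0$, this channel is positive with linearly independent rows. It has a smooth vertex with weights $\mu$, at which every user can yield. Condition (7) holds if $K=2$ or $k=K$, and fails if $k=1$ and $K\ge3$. For $k=K$, one can choose $\mu$, $\zeta$ and the sources so that $\lim E/E_1$ is arbitrarily close to $K$.*

*Proof:* See Appendix E. ∎

With three binary-input users, the reliability function near this vertex therefore equals $E_{\rm md}$, and lies below Csiszár's formula by a constant factor.

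## Appendix A: Proof of Proposition 1

Fix a scheme and a time-sharing sequence whose type approximates the law of $T$. Draw all codewords independently and uniformly from conditional type classes that approximate the distributions of their classes. The decoder maximizes the empirical multi-information of $(\boldsymbol x_1,\dots,\boldsymbol x_K,\boldsymbol y)$, conditioned on the time-sharing sequence, minus the sum of the empirical source entropies.

All information quantities below are conditioned on $T$, and we omit polynomial factors. Let the transmitted messages have empirical entropies $R$. The joint type $V$ of their codewords and the output occurs with probability at most $e^{-nD(V\|QW)}$.

Consider competitors that differ exactly in the users of $\tau$ and have given source types, with entropies $\hat R$. There are at most $e^{n\hat R_\tau}$ of them. Each has a given joint type $\hat V$ with probability at most $e^{-nJ_\tau(\hat V)}$. The multi-information equals $J_\tau$ plus a function of $(\boldsymbol x_{\tau^c},\boldsymbol y)$, so such a competitor can win only if $J_\tau(\hat V)-\hat R_\tau\ge J_\tau(V)-R_\tau$.

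Errors of type $\tau$ therefore have exponent at least $\min_VD(V\|QW)+(J_\tau(V)-R_\tau)^+$. By convexity and the minimax theorem, this is the term for $\tau$ in (2). A source type of entropy $R_\nu$ has probability at most $e^{-ne_\nu(R_\nu)}$. Summing over types gives (3), and lower semicontinuity of divergence accounts for the rounding to types. ∎

## Appendix B: Proof of Proposition 2

In Lemmas 1–3, the constants $c,C$ depend only on $W$. All $o(\cdot)$ terms are uniform over codebooks and over $\rho$. Letters are identified with their indicator vectors. Let
$$N_\eta(b|x)=(1-\eta)/|\mathcal X_\nu|+\eta\mathbb 1\{b=x\},$$
where $\eta$ is fixed and small enough for Lemmas 5 and 6 of Appendix F.

As a device of the proof, we pass the codeword $X^n$ of each user through the memoryless channel $N_\eta$ to obtain $B=B^n$. We pass $B$ through $N_\eta$ again to obtain $Z=Z^n$. The channel from $X_i$ to $Z_i$ is $N=N_{\eta^2}$, which is invertible. All these likelihoods are bounded below. Hence their Bayes updates are smooth bijections of the simplex, and both the updates and their inverses have bounded first and second derivatives.

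### 1) Regular subcodes

We first consider one user and drop the index $\nu$. Let the message $M$ be uniform on a subcode, and let $Q_i$ be the law of $X_i$. Let $\mathbb Q$ be the law of $(X^n,B,Z)$ when the $X_i$ are instead independent with laws $Q_i$. Define
$$\mathcal L=\log\frac{\mathbb P_B(B)}{\mathbb Q_B(B)},\qquad\Delta=\frac1n\mathbb E\mathcal L\in[0,\log|\mathcal X|],$$
$$q_i=\mathbb E[X_i|Z^{i-1}],\qquad p_i=\mathbb E[X_i|Z^{i}],\qquad r_i=\mathbb E[X_i|Z^{n}].$$

**Lemma 1.** *Every codebook has a subcode of relative size $e^{-o(n)}$ with the following properties.*

*(a) $\operatorname{Var}\mathcal L=o(n^2)$ and $\sum_{i,j}\big[I(X_i;X_j)+I(X_i;X_j|Z^n)\big]=o(n^2)$.*

*(b) $A=\sum_i(|q_i-Q_i|^2+|r_i-p_i|^2)$ satisfies $\|A\|_2\le Cn\Delta+o(n)$.*

*(c) $\sum_{i,j}|\operatorname{Cov}(q_i,q_j)|=o(n^2)$ and $\sum_{i<j}\mathbb E|\operatorname{Cov}(X_i,X_j|Z^j)|=o(n^2)$.*

*(d) There is a set $\mathcal B$ with $\mathbb P_B(\mathcal B)=1-o(1)$ and $\mathbb Q_B(\mathcal B)\le e^{-n\Delta+o(n)}$.*

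*(e) There is a set of good messages, of probability $1-o(1)$, for which $f(z)=\mathbb P[Z=z,\ M\text{ good}]/\mathbb Q_Z(z)$ satisfies $\|f\|_{L^{1+t}(\mathbb Q)}\le e^{tn\Delta+o(n)}$ for $0\le t\le\frac12$.*

*Proof:* (a) Let $P^0$ be the law of $B$ for the full codebook. The numbers $\mathbb E[-\log P^0(B)|M=m]$ lie in $[0,Cn]$. Keep the messages for which this number lies in the most populated unit interval. Among their nonempty subsets $\mathcal M$, choose one that minimizes
$$\sum_i\big[H(X_i)+H(X_i|Z^n)\big]-\sqrt n\log|\mathcal M|,$$
with $M$ uniform on $\mathcal M$. The first sum is $O(n)$, so the relative size of $\mathcal M$ is $e^{-O(\sqrt n)}$. Compare $\mathcal M$ with its subsets $\{X_j=a\}$ and average over $a$. This gives, for each $j$,
$$\sum_i\big[I(X_i;X_j)+I(X_i;X_j|Z^n)\big]\le\sqrt n\log|\mathcal X|.$$

By Pinsker's inequality, it follows that $\operatorname{Var}\log\mathbb Q_B(B)=o(n^2)$. The function $\log P^0$ has bounded differences, so its variance given $M$ is $O(n)$. By the first selection, its total variance is also $O(n)$. Finally, $\log(\mathbb P_B/P^0)(B)$ is at most $O(\sqrt n)$, and it is below $-s$ with probability at most $e^{-s}$. Hence $\operatorname{Var}\mathcal L=o(n^2)$.

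(b) The variable $\mathcal L$ is also the log-likelihood ratio of $(Z,B)$. Expand it by the chain rule in the order $Z_1,\dots,Z_n,B_1,\dots,B_n$. The increments are bounded, and their conditional means are divergences. The sum of these divergences thus differs from $\mathcal L$ by $O(\sqrt n)$ in $L^2$. By Pinsker's inequality, the sum
$$\sum_i|(q_i-Q_i)N|^2+\sum_i\big|\mathbb P_{B_i|Z^n,B^{i-1}}-\mathbb Q_{B_i|Z_i}\big|^2$$
has $L^2$ norm at most $Cn\Delta+o(n)$. By Jensen's inequality given $Z^n$, this remains true when $B^{i-1}$ is deleted.

Let $\ell_i=\mathbb E[X_i|Z_j,\,j\ne i]$. The laws $\mathbb P_{B_i|Z^n}$ and $\mathbb Q_{B_i|Z_i}$ are the Bayes updates by $Z_i$ of $\ell_iN_\eta$ and $Q_iN_\eta$. Hence $\sum_i|\ell_i-Q_i|^2$ obeys the same bound. Since $r_i$ and $p_i$ are the updates of $\ell_i$ and $q_i$, we have $|r_i-p_i|\le C|\ell_i-q_i|$, and (b) follows.

(c) For $j\ge i$ we have $\operatorname{Cov}(q_i,q_j)=\operatorname{Cov}(q_i,X_j)$. By (a), every sum $\sum_j\pm X_j(a)$ has variance $o(n^2)$. The Cauchy–Schwarz inequality gives $\sum_{j\ge i}|\operatorname{Cov}(q_i,X_j)|=o(n)$, which proves the first claim.

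Updating by $Z_j$ is Lipschitz and preserves independence of $X_i$ and $X_j$. Therefore, for $i<j$,
$$\mathbb E|\operatorname{Cov}(X_i,X_j|Z^j)|^2\le C\,\mathbb E|\operatorname{Cov}(X_i,X_j|Z^{j-1})|^2\le C'I(X_i;Z_j|Z^{j-1}).$$
The last step uses Pinsker's inequality and the invertibility of $N$. The right side sums over $j$ to at most $C'\log|\mathcal X|$. The second sum in (c) is thus $O(n^{3/2})$.

(d) Take $\mathcal B=\{\mathcal L\ge n\Delta-o(n)\}$, with a suitable $o(n)$ term, and use (a).

(e) Call $m$ good if $\mathbb E[\mathcal L|M=m]\le n\Delta+o(n)$. By (a), the good messages have probability $1-o(1)$ for a suitable $o(n)$ term. Let $\bar f(b)=\mathbb E[f(Z)|B=b]$. Lemma 6(a) and Jensen's inequality give
$$\mathbb E_{\mathbb Q}f^{3/2}=\mathbb E\big[\mathbb 1\{\text{good}\}\sqrt{f(Z)}\big]\le\mathbb E\big[\mathbb 1\{\text{good}\}e^{\frac12\mathbb E[\log\bar f(B)|M]}\big]\le e^{n\Delta/2+o(n)}\big(\mathbb E[\bar f(B)e^{-\mathcal L}]\big)^{1/2}.$$
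The last expectation equals $\mathbb E_{\mathbb Q}f\le1$. Interpolation between the exponents $1$ and $3/2$ concludes the proof. ∎

These subcodes define the $Q_{\nu,i}$ and $\Delta_\nu$ of Proposition 2. From now on, $\Delta=\sum_\nu\Delta_\nu$. Symbols without a user index refer to all users, who are independent under both $\mathbb P$ and $\mathbb Q$.

### 2) A coupling of the messages

Let $\kappa_i(x)$, $i\in[n]$, be functions such that
$$|\kappa_i-1|\le\theta,\qquad\sum_{x_{[K]\setminus\nu}}\kappa_i(x)\prod_{\nu'\ne\nu}Q_{\nu',i}(x_{\nu'})=1\quad\text{for all }\nu,x_\nu.\tag{8}$$
Thus $Q_i\kappa_i$ has the same single-user marginals as $Q_i$. The next lemma shows that the codebooks contain enough tuples with these joint statistics.

**Lemma 2.** *For small $\theta$, there is a joint law $\tilde{\mathbb P}$ of the messages, with uniform marginals, that has the following properties.*

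*(a) For any functions $|\phi_i|\le1$,*
$$\Big\|\sum_i\phi_i(X_i)-\sum_i\mathbb E_{Q_i}[\kappa_i\phi_i]\Big\|_{L^2(\tilde{\mathbb P})}\le C\sqrt\theta\,n\Delta+o(n).$$

*(b) With $\tilde{\mathbb P}$-probability at least $0.9$,*
$$\log\frac{\tilde{\mathbb P}(M)}{\mathbb P(M)}\le\sum_i\log\kappa_i(X_i)+C\theta^{3/2}n\Delta+o(n).$$

*Proof:* Write $N(z|x)=\prod_\nu N(z_\nu|x_\nu)$, and define $g_i$ by
$$\sum_zN(z|x)g_i(z)=\kappa_i(x)-1.\tag{9}$$
Then $|g_i|\le C\theta$. Put $b_i=\prod_\nu(Q_{\nu,i}N)$ and $\gamma_i=b_ig_i$. By (8) and the invertibility of $N$, all single-user marginals of $\gamma_i$ vanish. Let $\beta_i=\prod_\nu(q_{\nu,i}N)$ be the law of $Z_i$ given $Z^{i-1}$ under $\mathbb P$. Define
$$\tilde{\mathbb P}(m,z^n)=\mathbb P(m,z^n)\prod_i\Big(1+\frac{\gamma_i(z_i)}{\beta_i(z_i)}\Big).$$

Under $\tilde{\mathbb P}$, the law of $Z_i$ given $Z^{i-1}$ is $\beta_i+\gamma_i$. Given $Z^n$, the messages are independent with their original posteriors. Backward induction shows that $\tilde{\mathbb E}[f_\nu|Z^j]=\mathbb E[f_\nu|Z_\nu^j]$ for every function $f_\nu$ of $(M_\nu,Z_\nu^n)$. In particular, each user's own law is unchanged.

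We claim that, for functions $|f_\nu|\le1$ indexed by a set $S$ of users, and for $j\ge0$,
$$\Big|\tilde{\mathbb E}\Big[\prod_{\nu\in S}f_\nu\Big|Z^j\Big]-\prod_{\nu\in S}\mathbb E[f_\nu|Z_\nu^j]\Big|\le C\theta\sum_{\nu\in S}\mathbb E\big[(\mathbb E[f_\nu|Z_\nu^n])^2\big|Z_\nu^j\big].\tag{10}$$
To see this, telescope the product of the martingales $\mathbb E[f_\nu|Z^i_\nu]$ over $i>j$. Under $\beta_i$, the product has no drift. Under $\gamma_i$, terms that contain at most one martingale increment vanish. The other terms are bounded by $C\theta$ times the sum of the conditional variances of the increments, because $\beta_i$ is bounded below. Summing over $i$ proves (10).

Let $d_{\nu,i}=q_{\nu,i}-Q_{\nu,i}$. For nonempty $S$, letters $a_\nu$ and deterministic $|c_i|\le1$, we have
$$\Big\|\sum_ic_i\prod_{\nu\in S}d_{\nu,i}(a_\nu)\Big\|_{L^2(\tilde{\mathbb P})}\le C\sqrt\theta\,n\Delta+o(n).\tag{11}$$
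Indeed, expand the square and apply (10), without conditioning, to $f_\nu=d_{\nu,i}(a_\nu)d_{\nu,j}(a_\nu)$. The product terms sum to $o(n^2)$ by Lemma 1(c). The remainders sum to at most $C\theta\sum_\nu\mathbb EA_\nu^2$, and Lemma 1(b) applies.

(a) Extend $\phi_i$ multilinearly, and write $X_{\nu,i}=p_{\nu,i}+\xi_{\nu,i}$. Then $\sum_i[\phi_i(X_i)-\phi_i(p_i)]$ is a bounded number of sums of the form
$$\sum_iu_i\prod_{\nu\in S}\xi_{\nu,i}(a_\nu),$$
where $S\neq\emptyset$ and $u_i$ is a bounded function of $Z^i$. Expand the square. For $i<j$, apply (10) given $Z^j$ to $f_\nu=\xi_{\nu,i}(a_\nu)\xi_{\nu,j}(a_\nu)$. For each user,
$$\mathbb E[\xi_i\xi_j^{\mathsf T}|Z^j]=\operatorname{Cov}(X_i,X_j|Z^j),$$
$$\mathbb E[\xi_i\xi_j^{\mathsf T}|Z^n]=\operatorname{Cov}(X_i,X_j|Z^n)+(r_i-p_i)(r_j-p_j)^{\mathsf T}.$$
By Lemma 1(a),(c), the second moment is at most $C\theta\sum_\nu\mathbb EA_\nu^2+o(n^2)$.

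Next, replacing each $\phi_i(p_i)$ by its conditional mean given $Z^{i-1}$ changes the sum by $O(\sqrt n)$ in $L^2$. This mean is $\phi_i(q_i)+\chi_i(q_i)$, where
$$\chi_i(q)=\sum_z\gamma_i(z)\phi_i(\pi(q,z))$$
and $\pi$ is the user-wise Bayes update. By (9), $\phi_i(Q_i)+\chi_i(Q_i)=\mathbb E_{Q_i}[\kappa_i\phi_i]$.

The sum of $\phi_i(q_i)-\phi_i(Q_i)$ is covered by (11). The first two derivatives of $\chi_i$ are $O(\theta)$. Hence the sum of $\chi_i(q_i)-\chi_i(Q_i)$ consists of linear terms covered by (11) and a remainder of size at most $C\theta\sum_\nu A_\nu$. This proves (a).

(b) By (9), $\Gamma(z^n|x^n)=\prod_iN(z_i|x_i)(1+g_i(z_i))/\kappa_i(x_i)$ is a channel. We have
$$\frac{\tilde{\mathbb P}(M)}{\mathbb P(M)}=\prod_i\kappa_i(X_i)\cdot\frac{\Gamma(Z^n|X^n)}{\tilde{\mathbb P}(Z^n|M)}\cdot e^{\Xi},\qquad\Xi=\sum_i\log\frac{1+\gamma_i(Z_i)/\beta_i(Z_i)}{1+g_i(Z_i)}.$$
The middle factor has mean at most one, so it is at most $e^{\sqrt n}$ with probability $1-o(1)$.

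Up to $O(\sqrt n)$ in $L^2$, we may replace the terms of $\Xi$ by their conditional means. Dropping the index $i$, put $G(s)=D(\beta+s\gamma\|b+s\gamma)$. The function $\log(\beta/b)$ is a sum of single-user functions, so its sum against $\gamma$ is zero. The conditional mean is therefore $G(1)-G(0)$. Moreover,
$$G'(0)=-\sum_z\beta g,\qquad G''(s)=\sum_z\frac{\gamma^2(\beta-b)^2}{(\beta+s\gamma)(b+s\gamma)^2}\le C\theta^2\sum_\nu|d_\nu|^2.$$
By (9), $\sum_z\beta g$ is the multilinear extension of $\kappa_i-1$ evaluated at $q_i$. This extension vanishes at $Q_i$ and has coefficients $O(\theta)$. Thus (11) and Lemma 1(b) give $\|\Xi\|_2\le C\theta^{3/2}n\Delta+o(n)$. Chebyshev's inequality concludes the proof. ∎

### 3) Sphere packing

Fix $\tau$ and $\rho\le\rho_0$. Let $V_i=Q_i(x)\kappa_i(x)V_i(y|x)$ be the minimizer in (1) for $Q_i$, written as in Lemma 4(a). Then (8) holds with $\theta=C\rho$. Let $\bar D$ and $\bar J$ be the averages over $i$ of $D(V_i\|Q_iW)$ and $J_\tau(V_i)$. Put $R''_\tau=R'_\tau+\epsilon\Delta/2$.

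**Lemma 3.** *If $\bar J\le R''_\tau$, then $E_{\rm ch}\le\bar D+\epsilon\rho\Delta/2+h$.*

*Proof:* Restricting to the product of the subcodes changes the sizes and the bound on the error probability by factors $e^{o(n)}$. Let $\nu$ maximize $\Delta_\nu$ over $\tau$. Draw the messages from $\tilde{\mathbb P}$, and draw $Y^n$ from $V^n(y^n|x^n)=\prod_iV_i(y_i|x_i)$.

Pass each $Y_i$ through the channel $\Lambda_i$ of Lemma 5 for user $\nu$, and call the result $\tilde B$. Then $\tilde B$ has the law of $B_\nu$. Define
$$\bar V_i(y,x_{\tau^c})=\sum_{x_\tau}Q_{\tau,i}(x_\tau)\kappa_i(x)V_i(y|x).$$

The functions $\log(\kappa_iV_i/W)$ and $\log(\kappa_iV_i/\bar V_i)$ are bounded by $C\rho$ and $C$, respectively. Their means under $V_i$ are $D(V_i\|Q_iW)$ and $J_\tau(V_i)$. Given the messages, their sums over $i$ fluctuate by $O(\sqrt n)$. Apply Lemma 2(a) to their conditional means, and use Lemma 2(b) and Lemma 1(d),(e). We obtain an event $\mathcal E$ of probability at least $2/3$ on which all messages are good, $\tilde B\in\mathcal B_\nu$, and
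$$\tilde{\mathbb P}(m)V^n(y^n|x^n)\le\mathbb P(m)W^n(y^n|x^n)\,e^{n(\bar D+C\rho^{3/2}\Delta)+o(n)},\tag{12}$$
$$\tilde{\mathbb P}(m)V^n(y^n|x^n)\le\mathbb P(m)\prod_i\bar V_i(y_i,x_{\tau^c,i})\,e^{n(\bar J+C\sqrt\rho\,\Delta)+o(n)}.\tag{13}$$

For each $(m_{\tau^c},y^n)$, at most one $m_\tau$ is decoded correctly. By (13), the probability that $\mathcal E$ occurs and decoding is correct is at most $\Sigma\,e^{n(\bar J+C\sqrt\rho\Delta-R_\tau)+o(n)}$, where
$$\Sigma=\sum_{m_{\tau^c}\text{ good}}\mathbb P(m_{\tau^c})\sum_{y^n}\Lambda^n(\mathcal B_\nu|y^n)\prod_i\bar V_i(y_i,x_{\tau^c,i}).$$
By Lemma 5, $\Sigma$ is the expectation of
$$\mathbb 1\{M_{\tau^c}\text{ good}\}\,\mathbb P[B_\nu\in\mathcal B_\nu|X_\nu^n]\prod_i\kappa_i(X_i)$$
when the users in $\tau^c$ use their subcodes and those in $\tau$ send independent letters with laws $Q_{\tau,i}$. Use (9) to replace $\kappa_i(X_i)$ by $1+g_i(Z_i)$, and then condition on $Z^n$. This gives
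$$\Sigma=\mathbb E_{\mathbb Q}\Big[\prod_i(1+g_i(Z_i))\prod_{\nu'}f_{\nu'}(Z^n_{\nu'})\Big].$$

Here $f_{\nu'}$ is the function of Lemma 1(e) for $\nu'\in\tau^c$, and $f_{\nu'}=1$ for $\nu'\in\tau\setminus\{\nu\}$. The remaining function satisfies $0\le f_\nu\le1$ and $\mathbb E_{\mathbb Q}f_\nu=\mathbb Q_B(\mathcal B_\nu)$. Lemma 6(b) with $t=C\rho_0\le\frac12$ gives
$$\Sigma\le e^{n(C\rho_0\Delta-\Delta_\nu/2)+o(n)}.$$

Take $\rho_0$ so small that all the terms $C\sqrt{\rho_0}$ and $C\rho_0$ together are below $\epsilon/2$. The probability of $\mathcal E$ and correct decoding is then at most $e^{-nh+o(n)}$. Hence $\mathcal E$ and an error occur together with probability at least $1/2$. The change of measure (12) proves the lemma. ∎

We now complete the proof of Proposition 2. At $\rho=0$ we have $\bar D=0$ and $\bar J=I_\tau(\omega)$. Since $E_{\rm ch}>h$, Lemma 3 gives $I_\tau(\omega)>R''_\tau\ge R_\tau'$. In particular, $I_\tau(\omega)\ge r/2$ for small $\epsilon$ and $h$.

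By Lemma 4, $\bar J=\partial_\rho F_\tau(\rho,\omega)$ and $\bar D=F_\tau(\rho,\omega)-\rho\bar J\ge c\rho^2$ for $\rho\le\rho_0$, where $c$ now depends on $r$. Let $\rho$ maximize $F_\tau(\rho,\omega)-\rho R_\tau''$ on $[0,\rho_0]$. There are two cases.

- If $\rho<\rho_0$, then $\bar J\le R''_\tau$ and $\rho\bar J=\rho R''_\tau$. Lemma 3 gives $E_{\rm ch}-h\le F_\tau(\rho,\omega)-\rho R'_\tau\le\Phi_\tau$.
- If $\rho=\rho_0$, then $\bar J\ge R''_\tau\ge R'_\tau$, so $\Phi_\tau\ge\bar D\ge c\rho_0^2$.

This proves (6). Finally, at a maximizer in (6) we have $\rho\bar J\ge\rho R'_\tau$, so $\Phi_\tau\ge\bar D\ge c\rho^2$. ∎

## Appendix C: Proof of Theorem 1

Constants may now depend on $R^\star$ and the source alphabets, but not on $\epsilon$ or $\rho_0$. Every $\omega$ has $I_\tau(\omega)\le R^\star_\tau$ for some $\tau$, and $F_\tau\le\rho I_\tau$. Taking $R=H$ in (3) gives
$$E_{\rm md}\le K|H-R^\star|.\tag{14}$$

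Let $r=\frac12\min_\nu R_\nu^\star$. After choosing $\epsilon$ and $\rho_0$, we will choose a small $E_{\rm c}\in(0,c\rho_0^2]$ and a small neighborhood of $R^\star$. Fix $E'<E$ with $0<E'\le E_{\rm c}$, and a small $h$. Take a code of large length $n$ with error probability at most $e^{-nE'}$.

Consider the grid $R_{\nu,k}=H_\nu+kh\le\log|\mathcal U_\nu|$, $k\ge0$. For each grid point, choose a source type class of size at least $e^{n(R_{\nu,k}-h)}$ and probability at least $e^{-n(e_\nu(R_{\nu,k})+h)}$. Its image under the encoder, counted with multiplicity, is a codebook. Proposition 2 assigns to it distributions $Q^{(k)}_{\nu,i}$ and a number $\Delta_\nu^{(k)}$.

For a tuple $R$ of grid points, the corresponding codebooks have average error probability at most $e^{-nE_{\rm ch}}$, where
$$E_{\rm ch}=E'-\sum_\nu e_\nu(R_\nu)-Kh.$$
Call the tuple *relevant* if $E_{\rm ch}>h$. By Pinsker's inequality, all relevant tuples are as close to $R^\star$ as we wish when $E_{\rm c}$ and the neighborhood are small. For these tuples Proposition 2 applies, with $\Phi_\tau\ge E_{\rm ch}-h$. For the other tuples, the source exponents alone sum to at least $E'-O(h)$.

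The classes of our schemes will be the intervals that begin at the grid points. Passing from a grid tuple to any point of its cell lowers the expression in (3) by at most $Kh$. It is therefore enough to bound $E_{\rm r}$ at relevant tuples.

*Part (a).* There is $a>0$ with the following property. If $I_\tau(\omega)\ge R_\tau^\star-a$ for all $\tau$, then each $\tau$ satisfies at least one of
$$\text{(i)}\ \ I_\tau(\omega)\ge R^\star_\tau+a,\qquad\text{(ii)}\ \ I_\tau(\psi_\nu\omega)\ge I_\tau(\omega)+a\ \text{ for all }\nu\notin\tau.$$
Otherwise, a weak limit of counterexamples with $a\to0$ would violate (4). By Proposition 2, the premise holds at every relevant tuple when $\epsilon$, $h$, $E_{\rm c}$ and the neighborhood are small.

Let $\alpha>0$ be small. The variable $T$ consists of a uniform index $i\in[n]$ and of independent coins, one for each user and class. In class $k$, user $\nu$ uses $\psi_\nu(Q^{(k)}_{\nu,i})$ with probability $\alpha\Delta^{(k)}_\nu$, and $Q^{(k)}_{\nu,i}$ otherwise. No user needs the class of another, so this is a scheme.

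Fix a relevant tuple. Let $\omega$ be as in Proposition 2, and let $\tilde\omega$ be the measure produced by the scheme. In case (i), $I_\tau(\tilde\omega)\ge R_\tau+a/2$ for small $\alpha$. By (19), the term for $\tau$ in $E_{\rm r}(R,\tilde\omega)$ is then at least $ca^2$, which we may assume exceeds $E_{\rm c}$.

In case (ii), let $\rho\le\rho_0$ attain $\Phi_\tau$. By (19), for small $\rho_0$, the difference $F_\tau(\rho,\psi_\nu\omega)-F_\tau(\rho,\omega)$ is at least $\rho a/2$ for $\nu\notin\tau$. It is at least $-C\rho$ for $\nu\in\tau$. Expanding in the coin probabilities and using $\Delta\le C$, we obtain
$$F_\tau(\rho,\tilde\omega)-F_\tau(\rho,\omega)\ge\rho\Big[\Big(\frac{\alpha a}2-C\alpha^2\Big)\Delta-C\alpha\max_{\nu\in\tau}\Delta_\nu\Big].$$
Fix $\alpha$ so that $C\alpha\le\min\{\frac12,\frac a4\}$, and then take $\epsilon\le\alpha a/4$. The bracket is then at least $\epsilon\Delta-\frac12\max_{\nu\in\tau}\Delta_\nu$. By (5) and (6),
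$$F_\tau(\rho,\tilde\omega)-\rho R_\tau\ge E_{\rm ch}-O(h).$$

Thus $E_{\rm md}\ge E'-O(h)$. Letting $h\to0$ and increasing $E'$ gives $E_{\rm md}\ge\min\{E,E_{\rm c}\}$. By (14), $E_{\rm md}<E_{\rm c}$ in a small neighborhood, so $E\le E_{\rm md}$ there. Proposition 1 completes the proof of (a).

*Part (b).* Let $\delta$ be the distance from $H$ to the boundary of $\mathcal C$. Let $\mu$ be the unit normal at a nearest boundary point, so that $\max_{R\in\mathcal C}\mu\cdot R=\mu\cdot H+\delta$. Limits of normals are normals, so the entries of $\mu$ exceed some fixed $\mu_0>0$ when $H$ is near $R^\star$. Order the users so that $\mu$ is nonincreasing, and define $\lambda_j$ as in Section III-B.

The successive-decoding vertex of any $\omega$ lies in $\mathcal C$. At a relevant tuple, Proposition 2 therefore gives
$$\mu\cdot H+\delta\ge\sum_j\lambda_jI_{[j]}(\omega)\ge\mu\cdot H+\frac{\mu_0}{2K}\Delta-\epsilon\Delta-O(h).$$
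For small $\epsilon$, it follows that $\Delta\le C(\delta+h)$.

Use the scheme of part (a) with $\alpha=0$. The maximizer in (6) is at most $C\sqrt{\Phi_\tau}$. The term for $\tau$ in $E_{\rm r}(R,\omega)$ is thus at least $\Phi_\tau-u\sqrt{\Phi_\tau}$, with $u=C(\epsilon\delta+h)$. It is also nonnegative, so it is at least $((\sqrt{\Phi_\tau}-u)^+)^2$. This expression increases with $\Phi_\tau\ge E_{\rm ch}-h$. Letting $h\to0$, we obtain
$$E_{\rm md}\ge E'-C\epsilon\delta\sqrt{E'}.\tag{15}$$

We also have $E_{\rm md}\ge c\delta^2$. To see this, use one class and a finitely supported $\omega$ that supports $H+\delta(1,\dots,1)/\sqrt K$. Take $\rho=c'\delta$ in (19) and in the standard bound $e_\nu(R)\ge\rho(R-H_\nu)-C\rho^2$, whose constant depends only on $|\mathcal U_\nu|$.

Hence (15) gives $E_{\rm md}\ge(1-C\epsilon)\min\{E,E_{\rm c}\}$. By (14), the minimum equals $E$ near $R^\star$. Since $\epsilon$ is arbitrary, (b) follows. ∎

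## Appendix D: Proof of Theorem 2

By conditions 1 and 2, $R^\star$ lies on the boundary of $\mathcal C$ and $\mu$ is a normal there. Its coordinates are positive because $Q^\star$ has full support and $W$ has independent rows. By condition 3, varying $Q$ moves the vertex in all directions of $\mu^\perp$. Hence $\mu$ is the only normal up to scaling, and $H$ is interior for small $\delta$. Theorem 1(b) gives $E\sim E_{\rm md}$. Also, $\sigma_j>0$ by Lemma 4(b).

Write $R=H+\delta z$ with $z\ge0$. For bounded $z$, we have $e_\nu(R_\nu)=\delta^2z_\nu^2/(2v_\nu)+o(\delta^2)$. Large $z$ may be ignored, since $e_\nu$ is nondecreasing. For a measure $\omega$, put
$$s_j=\frac{I_{[j]}(\omega)-R_{[j]}}\delta,\qquad\ell=\frac{\lambda\cdot(\mathbf I(Q^\star)-\mathbf I(\omega))}\delta\ge0,\qquad y(z)=\frac{1-\mu\cdot z}\sigma.$$
Then
$$\sum_j\lambda_js_j=\sigma y(z)-\ell,\qquad\mathbb E_\omega|Q-Q^\star|^2\le C\delta\ell,\tag{16}$$
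where the inequality follows from condition 1.

If some $s_j\le0$, then $E_{\rm r}(R,\omega)=0$. Otherwise, (16) shows that all $s_j$ are bounded and that $\omega$ concentrates at $Q^\star$. Condition 2, Lemma 4(b) and concavity in $\rho$ then give, uniformly in $\omega$,
$$\frac2{\delta^2}\Big[\sum_\nu e_\nu(R_\nu)+E_{\rm r}(R,\omega)\Big]=\sum_\nu\frac{z_\nu^2}{v_\nu}+\min_j\frac{(s_j^+)^2}{\sigma_j^2}+o(1).\tag{17}$$

*Part (a).* By condition 3, inputs $Q^\star+O(\delta)$ realize, up to $o(1)$, any bounded $s$ with $\lambda\cdot s=\sigma y(z)$. By (16), the best choice is $s_j=\sigma_jy(z)$. The right side of (17) then becomes
$$\Omega(z)=\sum_\nu z_\nu^2/v_\nu+(y(z)^+)^2 .$$
This function is strongly convex. Its minimum is $1/\mathsf V$, attained at $z_\nu^\star=\mu_\nu v_\nu/\mathsf V$, where $y(z^\star)=\sigma/\mathsf V>0$. This proves the formula for $E_{\rm Cs}$.

With one class, $s_j(z)=s_j(0)-z_{[j]}$. Minimizing (17) over $z$ gives
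$$\min_j\frac{(s_j(0)^+)^2}{\sigma_j^2+v_1+\dots+v_j}.$$
Its maximum subject to $\lambda\cdot s(0)\le1$ is $1/\mathsf V_1$.

Finally, let $\mathbf a_j=\lambda_j(\sigma_j,\sqrt{v_1},\dots,\sqrt{v_j},0,\dots,0)$. Then $\mathsf V=|\sum_j\mathbf a_j|^2$ and $\mathsf V_1=(\sum_j|\mathbf a_j|)^2$. These vectors are not parallel and have nonnegative inner products, so $\mathsf V<\mathsf V_1\le K\mathsf V$.

*Achievability under (7).* Choose a direction $\dot Q_\nu$ whose image in $\mathcal G_\nu$ is $\mathbf w_\nu$. Choose also $Q^0=Q^\star+O(\delta)$ with $s_j(0)=\sigma_j/\sigma+o(1)$. User $\nu$ rounds $z_\nu$ to a representative $\hat z_\nu$ of its class and uses $Q^0_\nu+\delta\hat z_\nu\dot Q_\nu$. Then
$$s_j=\sigma_jy(z)+\sum_\nu(\hat z_\nu-z_\nu)w_{\nu,j}+o(1).$$

Given $\epsilon>0$, partition the bounded range of $z_\nu$ so that $|\hat z_\nu-z_\nu|\le c(\epsilon+|z_\nu-z_\nu^\star|^2)$. Since $\int_{\mathbb R}dt/(\epsilon+t^2)=\pi/\sqrt\epsilon$, this needs $O(\epsilon^{-1/2})$ classes. For small $c$, strong convexity shows that (17) is at least
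$$\Omega(z)-C\sum_\nu|\hat z_\nu-z_\nu|-o(1)\ge1/\mathsf V-C\epsilon-o(1).$$
Together with $E\sim E_{\rm md}\le E_{\rm Cs}$, this proves $E\sim\delta^2/(2\mathsf V)$ and the upper bound in (b).

*Necessary conditions.* Suppose that, for arbitrarily small $\delta$, some scheme has exponent at least $(1-\epsilon)\delta^2/(2\mathsf V)$, with $\epsilon$ small. Fix $\nu$ and a small $t>0$. Consider points $z$ that differ from $z^\star$ only in coordinate $\nu$, by at most $t$.

At these points $\Omega(z)=1/\mathsf V+O(t^2)$. Hence (17) forces $s_j\ge\sigma_jy(z)-O(t^2+\epsilon)$ for every $j$. By (16), it follows that $\ell=O(t^2+\epsilon)$ and $s_j=\sigma_jy(z)+O(t^2+\epsilon)$. For two such points $z,z'$, with measures $\omega,\omega'$, we obtain
$$\frac{\mathbf I(\omega)-\mathbf I(\omega')}\delta=(z_\nu-z'_\nu)\mathbf w_\nu+O(t^2+\epsilon).\tag{18}$$

Only user $\nu$ acts differently in $\omega$ and $\omega'$. By a Taylor expansion at $Q^\star$ and the inequality in (16), the left side of (18) is within $O(t^2+\epsilon)$ of $\mathcal G_\nu$. The distance from $\mathbf w_\nu$ to $\mathcal G_\nu$ is thus $O(t+\epsilon/t)$. If $\limsup E/E_{\rm Cs}=1$, we may let $\epsilon\to0$ and then $t\to0$, which gives (7). This proves (c).

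Now suppose that the scheme has $L$ classes, and take $\nu=K$. Among $L+1$ points spaced by $t/L$, two lie in the same class. For these two, the left side of (18) vanishes. Since $w_{K,1}\ne0$, we obtain $t/L\le C(t^2+\epsilon)$. Choosing $t=c/L$ gives $\epsilon\ge c'/L^2$, which is the lower bound in (b). ∎

## Appendix E: Proof of Proposition 3

At $\zeta=0$, the channel is a product of binary symmetric channels. It is positive and invertible, and condition 1 holds with uniform inputs. These properties persist for small $\zeta$, with $Q^\star$ within $O(\zeta)$ of uniform.

Let $\bar p_\nu$ be the mean crossover probability of user $\nu$ under $Q$. Let $i(Q_\nu,p)$ be the mutual information of $k$ binary symmetric channels with crossover probability $p$. The derivative of $I_\tau$ with respect to the channel is the information density weighted by $Q$, and at $\zeta=0$ this density is additive over the users in $\tau$. Hence
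$$I_\tau(Q)=\sum_{\nu\in\tau}i(Q_\nu,\bar p_\nu)+O(\zeta^2),$$
and the expansion also holds for first derivatives in $Q$. At the uniform input, $\partial_pi=-b$ with $b=k\log\frac{1-p}p>0$.

By condition 1, only the point mass at $Q^\star$ supports $R^\star$. If a user outside $\tau$ switches to the all-zero input, $I_\tau$ increases by $|\tau|b\zeta/2+O(\zeta^2)$. So every user can yield.

For condition 2, the chain rule gives
$$I_\tau(Q^\star)-R_\tau^\star=\sum_{\nu\in\tau}I(X_\nu;X_{\tau^c\cap[\nu-1]}|Y,X_{\nu+1},\dots,X_K).$$
If $\tau$ is not of the form $[j]$, there are $\nu'<\nu$ with $\nu\in\tau$ and $\nu'\notin\tau$. Condition on the all-zero output and on $X_{\nu+1},\dots,X_K$. The log odds ratio of $(X_\nu,X_{\nu'})$ between their all-zero and all-one values is then $2k\zeta/(p(1-p))+O(\zeta^2)\ne0$. The sum is therefore positive.

Let $\mathbf n_\nu=(\mathbb 1\{\nu\le j\}/\mu_\nu)_j$. These vectors form a basis, and $\lambda\cdot\mathbf n_\nu=1$. Consider a variation of $Q_\nu$ that changes $\mathbb E\varphi_{\nu\nu'}$ at rate $t_{\nu'}$. Its effect on $i(Q_\nu,\bar p_\nu)$ is determined by the requirement that the derivative of $\mathbf I$ be orthogonal to $\lambda$. That derivative is thus
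$$b\zeta\sum_{\nu'\ne\nu}t_{\nu'}\mu_{\nu'}(\mathbf n_\nu-\mathbf n_{\nu'})+O(\zeta^2).$$

If $k=K$, the $t_{\nu'}$ are arbitrary, so $\mathcal G_\nu=\lambda^\perp$ for all $\nu$. If $k=1$, they are all equal, and $\mathcal G_\nu$ is spanned by
$$\Big(\sum_{\nu'}\mu_{\nu'}\Big)\mathbf n_\nu-(1,2,\dots,K)+O(\zeta).$$
These vectors are nonzero and together span $\lambda^\perp$. This gives condition 3 in both cases, and (7) when $k=K$ or $K=2$.

For $k=1$ and $K\ge3$, the ratio of the second to the first coordinate on $\mathcal G_K$ tends to $2$ as $\zeta\to0$. For $\mathbf w_K$ this ratio is $\sigma_2/\sigma_1$, which tends to $\sqrt2$. Hence (7) fails.

For the last claim, take $k=K$. Consider sources with one likely letter and many equiprobable rare letters. Their entropy can equal the capacity of $k$ binary symmetric channels while their varentropy is arbitrarily large. Choose them with $1\ll v_1\ll\dots\ll v_K$, and put $\lambda_j=v_j^{-1/2}$. Then $\mathsf V_1\ge K^2$, while $\mathsf V$ is arbitrarily close to $K$. Finally, take $\zeta$ small and adjust the probability of each likely letter slightly, so that $H=R^\star-\delta(1,\dots,1)/\sum_\nu\mu_\nu$. Theorem 2 gives $E/E_1\to\mathsf V_1/\mathsf V$. ∎

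## Appendix F

This appendix contains the general lemmas used above. Constants depend only on $W$.

**Lemma 4.** *The function $F_\tau$ is concave in $\rho$. For $\rho\in[0,1]$,*
$$\max\{0,\ \rho I_\tau(Q)-C\rho^2\}\le F_\tau(\rho,Q)\le\rho I_\tau(Q).\tag{19}$$
*For small $\rho$, the following statements hold uniformly in $Q$.*

*(a) The minimizer $V$ in (1) is unique, and $\partial_\rho F_\tau=J_\tau(V)$. We can write $V=Q(x)\kappa(x)V(y|x)$, where $\kappa$ and $V(\cdot|x)$ are defined for all $x$, $\kappa$ satisfies (8) with $\theta=C\rho$, and $|\log(V(y|x)/W(y|x))|\le C\rho$.*

*(b) $F_\tau=\rho I_\tau-\frac12\rho^2\sigma_\tau^2+O(\rho^3)$, and $\sigma_\tau^2\ge cI_\tau$.*

*(c) $F_\tau-\rho\,\partial_\rho F_\tau\ge c\rho^2I_\tau-C\rho^3$.*

*Proof:* Concavity holds because $F_\tau$ is a minimum of affine functions of $\rho$. The choice $V=QW$ gives the upper bound in (19).

(a) The objective in (1) is strictly convex, so the minimizer is unique and the envelope theorem gives the derivative. The minimizer is positive on the support of $QW$, since otherwise the objective has slope $-\infty$ in the direction of $QW$. On this support, put $f=V/(QW)$. Stationarity gives $\log f=s(x,y)+\sum_\nu a_\nu(x_\nu)$ for some functions $a_\nu$, where
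$$s(x,y)=\frac\rho{1+\rho}\log\frac{\sum_{x'_\tau}Q_\tau(x'_\tau)\,(Wf)(x'_\tau,x_{\tau^c},y)}{W(y|x)}.$$

Let $\operatorname{osc}$ denote the maximum minus the minimum. Then $\operatorname{osc}s\le\rho(\operatorname{osc}\log f+C)$. The constraint $\mathbb E_{QW}[f|X_\nu]=1$ and the independence of the inputs give $\operatorname{osc}a_\nu\le\operatorname{osc}s$. Hence
$$\operatorname{osc}\log f\le(K+1)\rho(\operatorname{osc}\log f+C).$$
For small $\rho$ this yields $|\log f|\le C\rho$, because $f$ has mean one.

This defines $\kappa$ and $V(y|x)$ on the support of $Q$. Outside it, put $V(\cdot|x)=W(\cdot|x)$. Define $\kappa(x)$ there by replacing each coordinate outside the support of $Q_\nu$ with an independent draw from $Q_\nu$, and averaging. This preserves (8).

(b) By (a), it suffices to consider $V=QW(1+u)$ with $|u|\le C\rho$ and $\mathbb E[u|X_\nu]=0$ for all $\nu$. Then
$$D(V\|QW)=\tfrac12\mathbb Eu^2+O(\rho^3),\qquad J_\tau(V)=I_\tau+\mathbb E[u\,\imath_\tau]+O(\rho^2).$$
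The optimal $u$ in this approximation is $-\rho$ times the component of $\imath_\tau$ orthogonal to all sums of single-user functions. That component is bounded and has variance $\sigma_\tau^2$. This proves the expansion, and the lower bound in (19) follows by enlarging $C$.

For each $x$, the function $\imath_\tau(x,\cdot)$ is the logarithm of a ratio of two distributions that are bounded below. Its variance under $W(\cdot|x)$ is therefore at least $c$ times their squared distance, and hence at least $c'$ times their divergence. Thus $\sigma_\tau^2\ge\mathbb E\operatorname{Var}(\imath_\tau|X)\ge c'I_\tau$.

(c) By concavity, $F_\tau(\rho)-\rho\,\partial_\rho F_\tau(\rho)\ge2F_\tau(\rho/2)-F_\tau(\rho)$. Now apply (b). ∎

**Lemma 5.** *If $\eta$ is small and the channel $V$ is close enough to $W$, then for every $\nu$ there is a channel $\Lambda$ such that $\sum_yV(y|x)\Lambda(b|y)=N_\eta(b|x_\nu)$ for all $x$ and $b$.*

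*Proof:* Since $W$ has independent rows, $V$ has a right inverse $V^+$ of bounded norm. Put
$$\Lambda(b|y)=\frac1{|\mathcal X_\nu|}+\sum_xV^+(y,x)\Big(N_\eta(b|x_\nu)-\frac1{|\mathcal X_\nu|}\Big).$$
Its rows sum to one, and its entries are nonnegative for small $\eta$. ∎

**Lemma 6.** *(a) For small $\eta$, every $x^n$ and every $f\ge0$ satisfy*
$$\big(\mathbb E[\sqrt{f(Z)}\,|x^n]\big)^2\le\exp\mathbb E[\log\bar f(B)|x^n],\qquad\bar f(b)=\mathbb E[f(Z)|B=b].$$

*(b) Let the variables $Z_{\nu,i}$ be independent, with all probabilities at least $1/(2|\mathcal X_\nu|)$. Suppose that $|g_i|\le\theta$ and $\mathbb E[g_i(Z_i)|Z_{\nu,i}]=0$ for all $\nu,i$. If $C\theta\le t\le\frac12$, then all $f_\nu\ge0$ satisfy*
$$\mathbb E\Big[\prod_i(1+g_i(Z_i))\prod_\nu f_\nu(Z_\nu^n)\Big]\le\prod_\nu\|f_\nu\|_{1+t}.$$

*Proof:* (a) Let $n=1$, and normalize $\mathbb Ef(Z)=1$. Then $f$ is bounded by a constant, and
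$$2\log\mathbb E\sqrt f\le-c\operatorname{Var}f.$$
The function $\bar f$ has mean one and oscillation at most $C\eta\sqrt{\operatorname{Var}f}$. Hence $\mathbb E\log\bar f\ge-C\eta^2\operatorname{Var}f$. The constants are uniform in small $\eta$, so the claim follows.

For general $n$, apply this inequality to one coordinate at a time. Between steps, use $\exp\mathbb E\log\sum_zU_z\ge\sum_z\exp\mathbb E\log U_z$ for nonnegative $U_z$. This moves the averages over the $Z$-coordinates already treated outside the geometric mean over the next $B$-coordinate.

(b) Let $n=1$, and write $f_\nu=1+u_\nu$ with $\mathbb Eu_\nu=0$. The $u_\nu$ are bounded. In the expansion of $g\prod_\nu(1+u_\nu)$, the constant and linear terms have mean zero. The left side is thus at most $1+C\theta\sum_\nu\mathbb Eu_\nu^2$. By Jensen's and Pinsker's inequalities,
$$\log\|f_\nu\|_{1+t}\ge\frac t{1+t}\mathbb E[f_\nu\log f_\nu]\ge ct\,\mathbb Eu_\nu^2.$$
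This proves the case $n=1$. For general $n$, apply it to the last coordinate, and then apply the induction hypothesis to the functions $\|f_\nu(z^{n-1},\cdot)\|_{1+t}$. ∎
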